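\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title[Optimal p-value accuracy for moment structure models]{Optimal p-value accuracy for structural equation modeling under moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error of a p-value is the supremum distance between its null distribution function and the uniform. We determine how small this error can be in a moment structure model of fixed size with IID data, among p-values that are asymptotically equivalent to the usual weighted chi-square p-value at regular points of the model. Suppose that the moments of the data of order $2m>4$ are bounded, and that the asymptotic covariance matrix of the sample moments is bounded away from singularity. For every model we construct such a p-value with worst-case error $O(n^{2-m})$. The data may be discrete, and the bound includes singular and boundary points of the model. If the model restricts the covariance matrix at a regular point, no such p-value has an error of smaller order. In that case the Satorra-Bentler p-value and the p-values based on estimated eigenvalues have worst-case error at least of order $n^{1-m/2}$, the square root of the optimum. The results are asymptotic, and the construction is not tuned for small samples.
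\end{abstract}

\maketitle

\section{Introduction}

When a structural equation model (SEM) is correct and the data are non-normal, the usual fit statistic $T_n$ is asymptotically a weighted sum of independent chi squares \citep{shapiro1983,satorra1989}. If the weights $\lambda_j$ were known, one would report the oracle p-value
\begin{equation}\label{eq:oracle}
p_n=P\Big(\sum_j\lambda_jZ_j^2>T_n\Big),\qquad Z_1,Z_2,\ldots\sim N(0,1)\text{ IID},
\end{equation}
where $T_n$ is held fixed. \citet{gf2016} introduced a class of approximations to $p_n$, based on estimating the weights and averaging them in blocks. They proposed to judge any p-value $\tilde p_n$ by
\begin{equation}\label{eq:Dn}
D_n(\tilde p_n,P)=\sup_{0\le x\le1}\big|P(\tilde p_n\le x)-x\big|,
\end{equation}
its largest Type I error discrepancy under a null distribution $P$, and they used the bootstrap to select the candidate with the smallest $D_n$.

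This raises the question of how small $D_n$ can be when every p-value is a candidate. Some requirement on power is needed, since a uniform random number has $D_n=0$. We require that $\tilde p_n-p_n$ tends to zero in probability at regular points of the model, both under the null hypothesis and under local alternatives. The accuracy must therefore be obtained with no loss of local power.

We show that the answer is set by the tails of the data. Consider IID data and a fixed model. Let the null distributions have bounded moments of order $2m>4$, and let the asymptotic covariance matrix of the sample moments be bounded away from singularity. If the model restricts the covariance matrix at a regular point, the smallest attainable worst-case value of $D_n$ is of exact order
\[
n^{2-m}.
\]
This is $n^{-1}$ with six moments, $n^{-2}$ with eight and $n^{-4}$ with twelve. The upper bound holds for every model, at its singular points as well as its regular ones, and for discrete as well as continuous data. Under the same conditions, every member of the block averaging class has worst-case error at least of order $n^{1-m/2}$. So a test with the same local power can have the square of this error, and no test with that local behavior, in the sense above, can do better.

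Section \ref{sec:fit} sets up the problem and reviews earlier work on the accuracy of p-values. Section \ref{sec:results} states the upper and lower bounds. Section \ref{sec:alg} describes the p-value that attains the optimal order, and Section \ref{sec:disc} discusses limitations and open questions. The proofs are in the appendices.

\section{Fit statistics and their accuracy}\label{sec:fit}

Let $X,X_1,\ldots,X_n$ be IID vectors with distribution $P$. Let $W$ be the $p$-vector containing the entries of $X$ and the distinct entries of $XX'$. Write $\mu_P=E_PW$, $\Gamma_P=\Cov_P(W)$ and $s=n^{-1}\sum_iW_i$. A bound on $E|W|^m$ is a bound on the moments of $X$ of order $2m$. We use uncentered moments for convenience. This is a smooth change of coordinates, and it does not affect $T_n$ or its limit. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $Z$ for a standard normal vector.

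A model is a closed set $\M\subset\R^p$ with $d=p-q\ge1$ degrees of freedom. Typically it is the closure of $\{\sigma(\theta):\theta\in\Theta\}$ for a $q$-dimensional parameter $\theta$. The null hypothesis is $\mu_P\in\M$. The test statistic is $T_n=nF_0(s)$, where $F_0$ is usually a discrepancy function minimized over the model \citep{browne1984}. We also take as given a function $\hat U$ on $\R^p$ whose values are positive semidefinite matrices, such as the usual plug-in estimator of the matrix $U$ below.

We call a null distribution $P$ \emph{regular} if the following conditions hold, with $\mu=\mu_P$.
\begin{itemize}
\item[(R1)] Near $\mu$, the set $\M$ is a $C^\infty$ manifold of dimension $q$.
\item[(R2)] As $x\to0$, we have $F_0(\mu+x)=x'Ux+o(|x|^2)$ and $\hat U(\mu+x)\to U$. Here $U\ne0$ is positive semidefinite and annihilates the tangent space of $\M$ at $\mu$.
\item[(R3)] $\Gamma_P$ is positive definite, and $E_P|W|^m<\infty$ for some $m>2$.
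\end{itemize}
Condition (R2) is the standard expansion behind eq.~\eqref{eq:oracle}, and the $\lambda_j$ are the non-zero eigenvalues of $U\Gamma_P$. For the test of overall fit, $U$ has rank $d$. Difference tests are included by letting $\M$ be the restricted model and $F_0$ the difference between the two minimized discrepancies. With $H(t;\Lambda)=P(Z'\Lambda Z\le t)$, the oracle is $p_n=1-H(T_n;\Gamma_P^{1/2}U\Gamma_P^{1/2})$.

A sequence $(P_n)$ is \emph{local} at $P$ if
\[
\mu_{P_n}-\mu_P=O(n^{-1/2}),\qquad\Gamma_{P_n}\to\Gamma_P,\qquad\sup_nE_{P_n}|W|^m<\infty\ \text{ for some }m>2.
\]
The $P_n$ need not satisfy the model. A p-value $\tilde p_n$ is \emph{oracle-equivalent} at a regular $P$ if $\tilde p_n-p_n\to0$ in probability along every sequence that is local at $P$. We measure accuracy over the classes
\[
\Pc(m,K)=\big\{P:\ \mu_P\in\M,\ \ E_P|W|^m\le K,\ \ \Gamma_P\succeq I/K\big\},\qquad m>2.
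\]
Their members need not be regular.

Let $\hat\lambda_1\ge\cdots\ge\hat\lambda_d$ be the $d$ largest eigenvalues of $\hat U(s)$ times the sample covariance matrix of the $W_i$. The \emph{block-averaged} p-values of \citet{gf2016} divide these eigenvalues into fixed consecutive blocks, replace each by its block mean, and insert the result in eq.~\eqref{eq:oracle}. A single block gives the test of \citet{sb1994}. Blocks of size one give the full eigenvalue p-value, which is oracle-equivalent. The approach is developed further by \citet{fg2018} and \citet{fmg2025}. Its main competitor is the bootstrap of \citet{bs1992}.

The classical route to higher accuracy is the Edgeworth expansion. It gives errors of order $n^{-1}$ for chi-square statistics \citep{cg1979}. These are reduced further by Bartlett correction of empirical likelihood \citep{dhr1991} and by iterating the bootstrap \citep{beran1988,hm1988}. Such results assume a regular point, many moments, and Cram\'er's condition, which fails for rating scale data. Without that condition, \citet{gz2014} obtain the order $n^{-1}$ for quadratic forms in sums of vectors with four moments, in dimension at least five. The confidence intervals of \citet{kbw2024} have a coverage error that is quadratic in the median bias of an estimator. This is the closest precedent we know for the squaring found here, although those intervals are wider than the efficient ones.

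Another literature seeks finite-sample guarantees. Some restriction on the tails is then necessary \citep{bahadur1956}. Valid and asymptotically efficient inference for a mean is obtained by \citet{rw2000}, \citet{mr2026} and \citet{rm2026}. These guarantees limit over-rejection, whereas $D_n$ also counts under-rejection. Exact coverage for a bounded mean is obtained by leave-one-out betting in \citet{loot2026}, and \citet{mccormack2025} studies unbiased tests in multinomial models through their polynomial power functions. We know of no earlier determination of the optimal order of $D_n$ for chi-square type tests under moment conditions.

\section{The optimal order of accuracy}\label{sec:results}

Our first result is the upper bound. It places no condition on the model.

\begin{theorem}\label{thm:upper}
Let $\M$ be any model and let $m_0>2$. There is a non-randomized p-value $\tilde p_n$ with the following properties.
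\begin{itemize}
\item[(a)] For every $m\in(2,m_0]$ and $K<\infty$ there is a constant $C$ such that, for all $n$,
\[
\sup_{P\in\Pc(m,K)}D_n(\tilde p_n,P)\le Cn^{2-m}.
\]
\item[(b)] It is oracle-equivalent at every regular distribution.
\item[(c)] It tends to zero in probability under every fixed $P$ with $\mu_P\notin\M$, $\Gamma_P\neq0$ and $E_P|W|^m<\infty$ for some $m>2$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The p-value does not depend on $m$ or $K$. Part (a) includes null distributions at which the weighted chi-square limit fails, as happens with too many factors or with a unique variance equal to zero. We make no claim about local power at such points.

For the lower bounds, say that the test \emph{restricts the covariance matrix} at a regular $P$ if $Uv\ne0$ for some $v\in\R^p$ whose first-moment coordinates are zero. This holds for the test of overall fit in any covariance structure model with free means.

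\begin{theorem}\label{thm:lower}
Let $m>2$. Let $P$ be regular, with $E_P|W|^m<K$ and $\Gamma_P\succ I/K$, and suppose that the test restricts the covariance matrix at $P$. Let $\tilde p_n$ be any p-value, randomized or not, that is oracle-equivalent at $P$. Then for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\ n^{m-2}\sup_{Q\in\Pc(m,K)}\big|Q(\tilde p_n\le\alpha)-\alpha\big|>0.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The distributions $Q$ used in the proof have the same means and covariances as $P$, and $\Gamma_Q$ tends to $\Gamma_P$. The obstruction is therefore present at regular points, and at each single significance level.

\begin{corollary}
Suppose that some $P$ satisfies the conditions of Theorem \ref{thm:lower}. Among p-values that are oracle-equivalent at all regular distributions, the smallest attainable order of $\sup_{Q\in\Pc(m,K)}D_n(\tilde p_n,Q)$ is exactly $n^{2-m}$.
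\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:upper}, taking $m_0=m$, with Theorem \ref{thm:lower}.
\end{proof}

The block-averaged p-values fall well short of this order, even when they are consistent.

\begin{theorem}\label{thm:eba}
Let $m$, $K$ and $P$ be as in Theorem \ref{thm:lower}, and let $U$ have rank $d$. Every block-averaged p-value $\hat p_n$, including the Satorra-Bentler and full eigenvalue p-values, satisfies
\[
\liminf_{n\to\infty}\ n^{m/2-1}\sup_{Q\in\Pc(m,K)}D_n(\hat p_n,Q)>0.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The two exponents have a common source. A distribution in $\Pc(m,K)$ can produce a $W_i$ of size $\sqrt n$ in a fraction of order $n^{1-m/2}$ of all samples. A block-averaged p-value is far from uniform in those samples, and this gives Theorem \ref{thm:eba}. That error can be removed. But the rare observations also contribute to $\mu_P$, so the remaining observations follow a local alternative at standardized distance of order $n^{1-m/2}$. The power of the oracle test grows quadratically in that distance, and this gives Theorem \ref{thm:lower}.

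\section{An algorithm attaining the optimal order}\label{sec:alg}

The construction rests on an elementary identity. Let $x_1,\ldots,x_N$ be IID with mean $\nu$, and let $\Phi$ be a bounded symmetric matrix function of $N-2$ observations. Then
\begin{equation}\label{eq:identity}
E\sum_{i\ne l}x_i'\,\Phi\big((x_t)_{t\ne i,l}\big)\,x_l=N(N-1)\,\nu'(E\Phi)\nu.
\end{equation}
There is no remainder term. We show that, up to a constant and a small error, a smooth even function of $\sum_ix_i$ is a sum of this form, provided the $x_i$ are small and standardized. Taking such sums as rejection probabilities leaves only the square of the bias caused by truncation.

First-order versions of eq.~\eqref{eq:identity} appear in the description by \citet{hoeffding1977} of unbiased estimators of zero under moment constraints, and in the betting tests cited above. We find $\Phi$ by a second-order version of the semigroup solution of Stein's equation \citep{barbour1990,gotze1991}. The outcome is a small random perturbation of $\pm\sum_ix_i$ that is very nearly normal.

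\begin{lemma}\label{lem:normal}
Let $r\ge1$ and $\eps\in(0,1)$. There are $\eta\in(0,1)$ and $B<\infty$, depending only on $r$ and $\eps$, and for each $N\ge3$ a Markov kernel that turns $x_1,\ldots,x_N\in\R^r$ into a random vector $\tilde Z\in\R^r$, such that the following hold.
\begin{itemize}
\item[(i)] Let $x,x_1,\ldots,x_N$ be IID with finite second moments. Suppose that for some $m>2$ and $A\ge0$,
\begin{equation}\label{eq:tail}
N|Ex|+NE\big[|x|\ind\{|x|>u\}\big]\le Au^{1-m},\qquad\eta\le u\le1.
\end{equation}
Then the total variation distance between the law of $\tilde Z$ and $N(0,I)$ is at most
\[
A^2\big\{C_{r,m}+B\eta^{2-2m}\min(1,\vartheta)\big\},
\]
where $C_{r,m}$ depends only on $r$ and $m$, and
\[
\vartheta=N^{-1/2}+N|Ex|+\|NExx'-I\|+NE\big[|x|^2\min(1,|x|)\big].
\]
\item[(ii)] Fix $x_1,\ldots,x_N$ with $\max_i|x_i|\le\eta$ and $\|\sum_ix_ix_i'-I\|\le\eta$, and put $z=\sum_ix_i$. If $|z|\le1/\eps$, then $\min(|\tilde Z-z|,|\tilde Z+z|)\le\eps$ with probability at least $1-\eps$. If $|z|\ge1+1/\eps$, then with probability at least $1-\eps$ the vector $\tilde Z$ is drawn from a fixed rotation invariant law on $\{|y|\ge1/\eps\}$.
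\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

To use the lemma we need IID vectors whose mean is nearly zero under the model. We first write the model as a set of smooth constraints.

\begin{lemma}\label{lem:g}
With $r=p+1$, there is a $C^\infty$ map $g:\R^p\to\R^r$ that vanishes exactly on $\M$, and whose Jacobian $\dot g$ has the tangent space of $\M$ as its kernel at every point satisfying (R1).
\end{lemma}
\begin{proof}
Each point satisfying (R1) lies in an open ball on which the nearest-point projection $\Pi$ onto $\M$ is well defined and smooth. Take countably many smooth functions $w_i\ge0$, each compactly supported in such a ball, whose sum is positive at all these points. Let the first $p$ coordinates of $g$ be $\sum_ia_iw_i(x)\{x-\Pi(x)\}$, with $a_i>0$ so small that the series converges in $C^\infty$. They vanish on $\M$. At a point satisfying (R1), their Jacobian is a positive multiple of the projection onto the normal space. Let the last coordinate be a smooth non-negative function with zero set $\M$. Its gradient vanishes on $\M$.
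\end{proof}

We estimate $g(\mu_P)$ with very small bias by expanding $g$ around a pilot estimate and inserting independent sample means, as in \citet{kl2023}. Put $k=\lceil m_0\rceil$. For a pilot estimate $s_0$, define
\begin{equation}\label{eq:gamma}
\gamma(w_1,\ldots,w_k)=\sum_{j=0}^k\frac1{j!}\binom kj^{-1}\sum_{i_1<\cdots<i_j}g^{(j)}(s_0)[w_{i_1}-s_0,\ldots,w_{i_j}-s_0].
\end{equation}
This is the unique symmetric function that is affine in each argument and satisfies $\gamma(w,\ldots,w)=\bar g(w)$, where $\bar g$ is the Taylor polynomial of $g$ of degree $k$ at $s_0$.

The tuning parameters are
\[
L=k\lceil\log n\rceil,\qquad\rho=\frac1{\log L},\qquad n_0=\lfloor n/L\rfloor,\qquad N=\lfloor(n-2n_0)/L\rfloor.
\]
Choose $\eps=\eps_n\to0$ so slowly that, for all large $n$, the constants of Lemma \ref{lem:normal} satisfy
\begin{equation}\label{eq:tuning}
\eps\ge\rho,\qquad\eta\ge\rho,\qquad B\le1/\rho.
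\end{equation}
Algorithm \ref{alg:main} gives the p-value. For the finitely many $n$ at which the algorithm is undefined, any p-value may be used. The last step removes the randomization by the device of \citet{vn1951}.

\begin{algorithm}[ht]
\caption{A p-value with error of optimal order}\label{alg:main}
\begin{algorithmic}[1]
\State Split the sample into a pilot of size $n_0$, a reserve of size $n_0$, and $N$ blocks of size $L$.
\State From the pilot, compute the sample covariance matrix $\hat\Gamma$ of the $W_i$, and the coordinatewise median $s_0$ of the means of $L^2$ disjoint groups of size $\lfloor n_0/L^2\rfloor$.
\State $\hat\Omega\gets Lg(s_0)g(s_0)'+\dot g(s_0)\hat\Gamma\dot g(s_0)'+\rho I$.
\State $J\gets$ the Moore-Penrose inverse of a best rank $d$ approximation to $\dot g(s_0)$.
\State $\hat\Lambda\gets\hat\Omega^{1/2}J'\hat U(s_0)J\hat\Omega^{1/2}$, replaced by $I$ if it is zero.
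\For{$i\gets1,\ldots,N$}
\State Split block $i$ into $k$ equal parts, with means $\bar W_{i1},\ldots,\bar W_{ik}$.
\State $Y_i\gets\sqrt L\,\gamma(\bar W_{i1},\ldots,\bar W_{ik})+\sqrt\rho\,\xi_i$, where $\xi_i$ consists of independent random signs.
\State $x_i\gets N^{-1/2}\hat\Omega^{-1/2}Y_i$.
\EndFor
\State Draw $\tilde Z$ from Lemma \ref{lem:normal}, and set $p_n^*\gets1-H(\tilde Z'\hat\Lambda\tilde Z;\hat\Lambda)$.
\State Divide the reserve into pairs. For each of the $\ell$ pairs with unequal values of $W$, record whether they are in lexicographic order. Use these bits to select the midpoint $u^*$ of one of the $2^\ell$ dyadic subintervals of $[0,1]$.
\State \textbf{return} $\tilde p_n\gets$ the $u^*$-quantile of the conditional law of $p_n^*$ given the pilot and the blocks.
\end{algorithmic}
\end{algorithm}

\section{Discussion}\label{sec:disc}

The selector of \citet{gf2016} minimizes an estimate of $D_n$ over a short list of p-values. We have found the order of the worst-case minimum over all oracle-equivalent p-values. Discreteness of the data, curvature of the model and singular points do not affect this order. It depends only on the number of moments. The comparison with Theorem \ref{thm:eba} shows that the optimum cannot be reached by a better choice of fixed eigenvalue blocks.

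Our results do not yet amount to a recommendation for practice. The tuning parameters change very slowly with $n$, we give no rate for the convergence of $\tilde p_n-p_n$, and we have not run simulations. At the sample sizes common in psychometrics, Algorithm \ref{alg:main} should be expected to have little power. The p-value also depends on the order of the observations. Some such dependence, or else randomization, is needed for large $m$: with finitely supported data, a symmetric function of the sample has an atom whose probability is at least a fixed power of $1/n$.

Several questions remain. We have not identified the optimal constant, and the number of variables is fixed throughout. We have not determined the worst-case error of the Bollen-Stine bootstrap or of the selector, although Theorem \ref{thm:lower} applies to them wherever they are oracle-equivalent. It would be particularly useful to turn the correction in eq.~\eqref{eq:identity} into a procedure that works well in moderate samples.

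\appendix

\section{Proof of Lemma \ref{lem:normal}}\label{app:lemma}

\subsection*{A Gaussian identity}
Choose smooth, even, non-negative functions $\psi_0,\ldots,\psi_{j^*}$ on $\R^r$ that sum to one, none of them identically zero, as follows. The function $\psi_0$ is radial, and equals $0$ for $|y|\le1/\eps$ and $1$ for $|y|\ge1+1/\eps$. Each other $\psi_j$ is supported in the union of a ball of radius $\eps/2$ and its reflection in the origin. Such functions are obtained by symmetrizing a partition of $1-\psi_0$. Put $c_j=E\psi_j(Z)>0$.

Let $Q_tf(y)=Ef(ty+\sqrt{1-t^2}Z)$ and $\partial_a^*=y_a-\partial_a$. For smooth $f$ with bounded derivatives, Gaussian integration by parts gives
\[
\frac d{dt}Q_tf=y'Q_t\nabla f-t\,Q_t\tr\nabla^2f=\sum_a\partial_a^*Q_t\partial_af.
\]
Applying this twice shows that $\frac{d^2}{dt^2}Q_t\psi_j=\sum_{a,b}\partial_a^*\partial_b^*Q_t\partial_a\partial_b\psi_j$. The first derivative at $t=0$ is $y'E\nabla\psi_j(Z)$, which is zero because $\psi_j$ is even. Define the symmetric matrix function
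\[
G_j=\int_0^1(1-t)\,Q_t\nabla^2\psi_j\,dt.
\]
Taylor's formula in $t$ now gives $\psi_j-c_j=\sum_{a,b}\partial_a^*\partial_b^*G_{j,ab}$, that is,
\begin{equation}\label{eq:stein}
\psi_j(y)-c_j=y'G_jy-2\sum_{a,b}y_a\partial_bG_{j,ab}+\sum_{a,b}\partial_a\partial_bG_{j,ab}-\tr G_j.
\end{equation}
Note that $\sum_jG_j=0$. Since $\nabla^2\psi_j$ vanishes for $|y|>1+1/\eps$, each derivative of $G_j$, including $G_j$ itself, is bounded by a constant times
\begin{equation}\label{eq:decay}
\int_0^1P\big(t|y|\le|Z|+1+1/\eps\big)\,dt\le\frac{C_\eps}{1+|y|}.
\end{equation}
Put
\[
\bar G_j=EG_j(Z)=\tfrac12E[\psi_j(Z)(ZZ'-I)],\qquad b_j=c_j^{-1}E[\psi_j(Z)(1+|Z|^2)].
\]
Then $b_j\ge1$ and $\|\bar G_j\|\le c_jb_j$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_jc_jb_j^{2m-1}\le E(1+|Z|^2)^{2m-1}.
\end{equation}

Fix a smooth compactly supported function $f_0$, not depending on $\eps$, with $Ef_0(Z)=1$. Put
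\[
C_0=1+\sup_y\{|y||f_0(y)|+2|\nabla f_0(y)|\},\qquad u_j=\frac1{4C_0b_j}.
\]
For $\delta\in(0,1)$, to be chosen, let $\chi$ be a smooth function of symmetric matrices $S$ with values in $[0,1]$, equal to $1$ for $\|S-I\|\le\delta/2$ and to $0$ for $\|S-I\|\ge\delta$. Define
\[
\Phi_j(y,S)=\chi(S)G_j(y),\qquad f(y,S)=\chi(S)f_0(y).
\]

\subsection*{A deterministic approximation}
Consider any finite list of vectors with $|x_i|\le\eta\le1/2$. Write $\omega_i=(x_i,x_ix_i')$ and $\omega=(z,V)=\sum_i\omega_i$. We claim that
\begin{align}
\Big|\sum_{i\ne l}x_i'\Phi_j(\omega-\omega_i-\omega_l)x_l-\chi(V)\{\psi_j(z)-c_j\}\Big|&\le C_1\delta+C_2\eta,\label{eq:approx2}\\
\Big|\sum_lx_lf(\omega-\omega_l)\Big|&\le C_0-1+C_2\eta,\label{eq:approx1}
\end{align}
where $C_1$ depends only on $(r,\eps)$ and $C_2$ only on $(r,\eps,\delta)$.

If $\|V-I\|>\delta+2\eta^2$, every value of $\chi$ that appears is zero, and there is nothing to prove. Otherwise $\sum_i|x_i|^2=\tr V\le3r$. Holding the $x_i$, $z$ and $V$ fixed, define operators on functions of $(y,S)$ by
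\[
\Dc_a\phi(\cdot)=\sum_ix_{ia}\phi(\cdot-\omega_i),\qquad\Dc_a^0=z_a-\sum_cV_{ac}\frac\partial{\partial y_c},\qquad\Ec_a=\Dc_a-\Dc_a^0.
\]
They have constant coefficients, so they commute with each other and with derivatives. By Taylor's formula and $\sum_i|x_i|^3\le3r\eta$, the value of $|\Ec_a\phi|$ at a point is at most $C_r\eta$ times the largest derivative of $\phi$ of order one or two within distance $1$ of that point. This proves eq.~\eqref{eq:approx1}, because $\|V\|\le2$ whenever $\chi(V)>0$.

The sum in eq.~\eqref{eq:approx2}, extended to all pairs $(i,l)$, equals $\sum_{a,b}\Dc_a\Dc_b\Phi_{j,ab}(\omega)$. We have
\[
\Dc_a\Dc_b-\Dc_a^0\Dc_b^0=\Ec_a\Dc_b^0+\Ec_b\Dc_a^0+\Ec_a\Ec_b.
\]
By eq.~\eqref{eq:decay}, the derivatives of $\Phi_j$ of order at most four are $O(1/(1+|z|))$ within distance $2$ of $\omega$. This absorbs the factor $z$ in $\Dc^0$, so each of the three terms contributes $O(\eta)$. The pairs with $i=l$ contribute $\tr\{V\Phi_j(\omega)\}+O(\eta)$. Hence, up to $C_2\eta$, the sum over $i\ne l$ is $\chi(V)$ times
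\[
z'G_jz-2\sum_{a,b,c}z_aV_{bc}\partial_cG_{j,ab}+\sum_{a,b,c,e}V_{ac}V_{be}\partial_c\partial_eG_{j,ab}-\tr(VG_j),
\]
evaluated at $z$. When $\chi(V)>0$, replacing $V$ by $I$ changes this by at most $C_1\delta$, again by eq.~\eqref{eq:decay}. Now eq.~\eqref{eq:stein} gives eq.~\eqref{eq:approx2}.

Choose $\delta$ so that $C_1\delta\le\frac\eps2\min_jc_j$. Then choose $\eta\le\min(\delta/2,\min_ju_j)$ so that $C_2\eta\le\frac\eps2\min_jc_j$.

\subsection*{The kernel}
For arbitrary $x_1,\ldots,x_N$, let $\Oc=\{i:|x_i|>\eta\}$ be the set of outliers, and put $\omega=(z,V)=\sum_{i\notin\Oc}\omega_i$. Define
\[
R_j=\begin{cases}
\sum_{i\ne l}x_i'\Phi_j(\omega-\omega_i-\omega_l)x_l&\text{if }\Oc=\emptyset,\\[3pt]
2\cdot\ind\{|x_i|\le u_j\}\,x_i'\bar G_j\sum_{l\ne i}x_lf(\omega-\omega_l)&\text{if }\Oc=\{i\},\\[3pt]
2\cdot\ind\{\max(|x_i|,|x_l|)\le u_j\}\,x_i'\bar G_jx_l&\text{if }\Oc=\{i,l\},\ i\neq l,\\[3pt]
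0&\text{otherwise},
\end{cases}
\]
and
\[
\pi_j=c_j+(1-\eps)\Big(R_j-c_j\sum_{j'}R_{j'}\Big).
\]
The $\pi_j$ sum to one, and we check that they are non-negative. If $\Oc=\emptyset$, then $\sum_jR_j=0$, and eq.~\eqref{eq:approx2} gives
\begin{equation}\label{eq:pilower}
\pi_j\ge c_j+(1-\eps)\big[\chi(V)\{\psi_j(z)-c_j\}-\eps c_j\big]\ge(1-\eps)\chi(V)\psi_j(z).
\end{equation}
With one outlier, eq.~\eqref{eq:approx1} gives $|R_j|\le2u_jc_jb_jC_0=c_j/2$. With two, $|R_j|\le2u_j^2c_jb_j\le c_j/2$. So $\pi_j\ge0$ in all cases.

The kernel draws $j$ with probability $\pi_j$, and then draws $\tilde Z$ from the law with density $\psi_j/c_j$ with respect to $N(0,I)$. Under the conditions of part (ii) we have $\Oc=\emptyset$ and $\chi(V)=1$. By eq.~\eqref{eq:pilower}, the drawn index then satisfies $\psi_j(z)>0$ with probability at least $1-\eps$. Part (ii) follows from the choice of the $\psi_j$.

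\subsection*{Proof of part (i)}
Mixing the laws above with weights $c_j$ gives $N(0,I)$. The total variation distance is therefore at most $\frac12\sum_j|E\pi_j-c_j|\le\sum_j|ER_j|$. Put
\[
h=NE[x\ind\{|x|\le\eta\}],\qquad h_j=NE[x\ind\{\eta<|x|\le u_j\}].
\]
Let $\Ac$ be the event that $x_3,\ldots,x_N$ contain no outlier, and let $\omega^-=(z^-,V^-)=\sum_{i\ge3}\omega_i\ind\{|x_i|\le\eta\}$. By independence, the three cases in the definition of $R_j$ give the exact formula
\begin{equation}\label{eq:ER}
\frac{N}{N-1}ER_j=h'E[\ind_\Ac\Phi_j(\omega^-)]h+2E[\ind_\Ac f(\omega^-)]\,h_j'\bar G_jh+P(\Ac)\,h_j'\bar G_jh_j.
\end{equation}

We compare the three coefficients with $\bar G_j$, $1$ and $1$. Below, implied constants depend only on $r$ and $\eps$. Markov's inequality gives $P(\Ac^c)=O(\vartheta)$. The truncated vector $\bar x=x\ind\{|x|\le\eta\}$ satisfies
\[
N|E\bar x|+\|(N-2)E\bar x\bar x'-I\|+NE|\bar x|^3=O(\vartheta).
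\]
Since $E|\bar x|^4\le E|\bar x|^3$, Chebyshev's inequality gives $P(\chi(V^-)\ne1)=O(\vartheta)$. Next replace the summands of $z^-$ one at a time by $N(0,I/(N-2))$ vectors and expand to third order. This gives $E\phi(z^-)=E\phi(Z)+O(\vartheta)$ for $\phi=G_j$ and $\phi=f_0$. The coefficients are bounded, so each differs from its target by $O(\min(1,\vartheta))$.

By eq.~\eqref{eq:tail}, both $|h|$ and $|h_j|$ are at most $A\eta^{1-m}$, while
\[
|h+h_j|=N\big|E[x\ind\{|x|\le u_j\}]\big|\le Au_j^{1-m}.
\]
With the targets inserted, the right side of eq.~\eqref{eq:ER} is the complete square $(h+h_j)'\bar G_j(h+h_j)$. Hence
\[
\sum_j|ER_j|\le A^2(4C_0)^{2m-2}\sum_jc_jb_j^{2m-1}+BA^2\eta^{2-2m}\min(1,\vartheta).
\]
By eq.~\eqref{eq:jensen}, the first term is at most $C_{r,m}A^2$, with a constant that does not depend on $\eps$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

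We first prove the three properties for the randomized p-value $p_n^*$, and then transfer them to $\tilde p_n$. Let $E_P|W|^m\le K$ with $m>2$, and write $\mu=\mu_P$ and $\Gamma=\Gamma_P$. The positive constants $C$ and $c$, and the meaning of ``large $n$'', depend only on $m$, $K$, $k$, $g$ and the tuning sequences. It suffices to treat large $n$, since $D_n\le1$. We use throughout that $NL/n\to1$, that every power of $1/\rho$ is $o(L)$, and that every power of $L$ is $o(n^c)$.

\subsection*{The pilot}
Define
\[
\Ac_1=\{|s_0-\mu|\le CL^{3/2}n^{-1/2}\},\qquad\Ac_2=\{\|\hat\Gamma-\Gamma\|\le n^{-c}\}.
\]
By Chebyshev's inequality, each coordinate of each group mean is within a constant times $L^{3/2}n^{-1/2}$ of its expectation with probability at least $3/4$. Hoeffding's inequality then gives $P(\Ac_1^c)\le pe^{-L^2/8}$, which is smaller than any power of $1/n$.

The inequality of \citet{vbe1965} states that $E|\sum_i\zeta_i|^a\le2\sum_iE|\zeta_i|^a$ for independent centered real variables and $1\le a\le2$. With $a=\min(m,4)/2$ it gives $P(\Ac_2^c)\le Cn^{-c}$, if $c$ is small enough.

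On $\Ac_1$, the derivatives of $\bar g$ at $\mu$ are bounded by $C$, and
\begin{equation}\label{eq:taylor}
\begin{gathered}
|\bar g(\mu)-g(\mu)|\le C(L^3/n)^{(k+1)/2},\\
|\bar g(\mu)-g(s_0)|+\|\dot{\bar g}(\mu)-\dot g(s_0)\|\le CL^{3/2}n^{-1/2}.
\end{gathered}
\end{equation}

\subsection*{The blocks}
Condition on a pilot in $\Ac_1$. The $x_i$ are then IID, and we drop the block index. By uniqueness of $\gamma$, eq.~\eqref{eq:gamma} also holds with $(g,s_0)$ replaced by $(\bar g,\mu)$. Thus
\begin{equation}\label{eq:Y}
Y=\sqrt L\,\bar g(\mu)+\dot{\bar g}(\mu)L^{-1/2}\sum_{t=1}^L(W_t-\mu)+e+\sqrt\rho\,\xi.
\end{equation}
Here $e$ is $\sqrt L$ times a sum of products of at least two independent centered means. The last three terms of eq.~\eqref{eq:Y} are centered and mutually uncorrelated. By the Marcinkiewicz-Zygmund inequality, each centered mean has $m$th moment at most $CL^{-m/2}$. It follows that $E|e|^m\le CL^{-m/2}$. Since $\hat\Omega\succeq\rho I$, we obtain
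\begin{equation}\label{eq:crude}
NE|x|^a\le CL^{2a}n^{1-a/2},\qquad2\le a\le m.
\end{equation}

We also have $EYY'=L\bar g(\mu)\bar g(\mu)'+\dot{\bar g}(\mu)\Gamma\dot{\bar g}(\mu)'+\rho I+O(1/L)$. On $\Ac_1\cap\Ac_2$ this is within $C/L$ of $\hat\Omega$, by eq.~\eqref{eq:taylor}, and so
\begin{equation}\label{eq:cov}
\|NExx'-I\|\le C/(L\rho).
\end{equation}
If in addition $\Gamma\succeq I/K$, then $\hat\Omega\succeq\dot g(s_0)\dot g(s_0)'/(2K)$ on this event. Using eq.~\eqref{eq:taylor} again,
\begin{equation}\label{eq:white}
\|\hat\Omega^{-1/2}\dot{\bar g}(\mu)\|\le C.
\end{equation}

\subsection*{Part (a)}
Let $P\in\Pc(m,K)$ with $m\le m_0$. Given the pilot, $\hat\Lambda$ is a fixed non-zero positive semidefinite matrix, so $1-H(Z'\hat\Lambda Z;\hat\Lambda)$ is exactly uniform. Hence $D_n(p_n^*,P)$ is at most the expectation, over the pilot, of the total variation distance in Lemma \ref{lem:normal}(i). We bound the contributions of three events.

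The event $\Ac_1^c$ contributes at most its probability, which is $o(n^{2-m})$.

On $\Ac_1$, the null hypothesis $g(\mu)=0$, eq.~\eqref{eq:taylor} and $k\ge m$ give
\begin{equation}\label{eq:mean}
N|Ex|\le\sqrt{NL/\rho}\,|\bar g(\mu)|\le L^Cn^{-k/2}\le n^{1-m/2}.
\end{equation}
Together with eq.~\eqref{eq:crude}, this verifies eq.~\eqref{eq:tail} with $A=CL^{2m}n^{1-m/2}$. By eq.~\eqref{eq:tuning}, the distance is then at most $L^Cn^{2-m}$. So $\Ac_1\cap\Ac_2^c$ contributes at most $Cn^{-c}L^Cn^{2-m}=o(n^{2-m})$.

On $\Ac_1\cap\Ac_2$, eqs.~\eqref{eq:Y}, \eqref{eq:white} and \eqref{eq:mean} give
\[
|x|\le Cn^{-1/2}\Big|\sum_{t=1}^L(W_t-\mu)\Big|+(N\rho)^{-1/2}|e|+CN^{-1/2}.
\]
The Fuk-Nagaev inequality \citep[Corollary 1.8]{nagaev1979}, applied to each coordinate, states that
\[
P\Big(\Big|\sum_{t=1}^L(W_t-\mu)\Big|>y\Big)\le CLy^{-m}+C\exp(-cy^2/L),\qquad y>0.
\]
We apply this to the first term in the bound on $|x|$, and Markov's inequality to the second. For all $u\ge\rho$,
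\[
P(|x|>u)\le CLn^{-m/2}u^{-m}+Ce^{-cNu^2}+C(n\rho)^{-m/2}u^{-m}\le CLn^{-m/2}u^{-m}.
\]
Integrating this tail and adding eq.~\eqref{eq:mean} verifies eq.~\eqref{eq:tail} with $A=Cn^{1-m/2}$. Moreover $\vartheta\le C/(L\rho)$, by eqs.~\eqref{eq:cov}, \eqref{eq:mean} and \eqref{eq:crude} with $a=\min(m,3)$. Hence $B\eta^{2-2m}\vartheta\le C\rho^{-2m}/L\to0$, and the distance is at most $Cn^{2-m}$. This proves (a) for $p_n^*$.

\subsection*{Part (b)}
Consider any sequence of distributions with bounded $m$th moments, for some $m>2$. Then $\Ac_1\cap\Ac_2$ has probability tending to one. On this event, eq.~\eqref{eq:crude} and $\eta\ge\rho$ show that $\max_i|x_i|\le\eta$ with probability tending to one. By eq.~\eqref{eq:crude} and the von Bahr-Esseen inequality, $\sum_ix_ix_i'-NExx'=O_P(n^{-c})$. Together with eq.~\eqref{eq:cov} and $L\rho^2\to\infty$, this shows that the conditions of Lemma \ref{lem:normal}(ii) hold with probability tending to one. We have
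\[
z=\hat\Omega^{-1/2}S_n,\qquad S_n=N^{-1/2}\sum_iY_i.
\]

Now let $(P_n)$ be local at a regular $P$. Write $\mu^\circ=\mu_P$, $\mu_n=\mu_{P_n}$ and $\dot g=\dot g(\mu^\circ)$, and let $\bar W$ be the mean over all blocks. Since $g(\mu^\circ)=0$, eq.~\eqref{eq:taylor} gives
\[
\bar g(\mu_n)=\dot{\bar g}(\mu_n)(\mu_n-\mu^\circ)+O_P(L^{3/2}/n).
\]
Summing eq.~\eqref{eq:Y} over the blocks,
\begin{equation}\label{eq:Sn}
S_n=\dot{\bar g}(\mu_n)\sqrt{NL}\,(\bar W-\mu^\circ)+O_P(L^{-1/2})+O_P(\rho^{1/2}).
\end{equation}
By eq.~\eqref{eq:white} and $\hat\Omega\succeq\rho I$, it follows that $z=O_P(1)$. Lemma \ref{lem:normal}(ii) then gives $\min(|\tilde Z-z|,|\tilde Z+z|)=o_P(1)$. Since the blocks contain all but a vanishing fraction of the sample, eq.~\eqref{eq:Sn} also gives $S_n=\dot g\sqrt n(s-\mu^\circ)+o_P(1)$.

By Lemma \ref{lem:g}, $\dot g$ has rank $d$, so $J$ converges in probability to its Moore-Penrose inverse $\dot g^+$. The matrix $\dot g^+\dot g$ is the projection onto the normal space of $\M$, and (R2) gives $(\dot g^+\dot g)'U(\dot g^+\dot g)=U$. Also $\hat\Omega\to\dot g\Gamma_P\dot g'$ in probability. Thus $\hat\Lambda$ converges to a matrix with the same non-zero eigenvalues as $U\Gamma_P$, and
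\[
\tilde Z'\hat\Lambda\tilde Z=S_n'J'\hat U(s_0)JS_n+o_P(1)=n(s-\mu^\circ)'U(s-\mu^\circ)+o_P(1)=T_n+o_P(1).
\]
The sequence $T_n$ is tight, and $H(t;\Lambda)$ is jointly continuous for $\Lambda\ne0$. Therefore $p_n^*-p_n\to0$ in probability.

\subsection*{Part (c)}
Here $g(\mu)\ne0$. By eq.~\eqref{eq:Y}, $S_n=\sqrt{NL}\,\bar g(\mu)+O_P(1)$, while $\|\hat\Omega\|=O_P(L)$. So $|z|$ is at least of order $\sqrt N$, which is much larger than $1/\eps$. The conditions of Lemma \ref{lem:normal}(ii) were verified at the start of part (b). With probability tending to one, $\tilde Z$ is therefore drawn from a rotation invariant law on $\{|y|\ge1/\eps\}$. If $v$ is a leading unit eigenvector of $\hat\Lambda$, then $(v'\tilde Z)^2\to\infty$ in probability. Since
\[
Z'\hat\Lambda Z\le\|\hat\Lambda\|\,|Z|^2\qquad\text{and}\qquad\tilde Z'\hat\Lambda\tilde Z\ge\|\hat\Lambda\|(v'\tilde Z)^2,
\]
we have $p_n^*\le1-H((v'\tilde Z)^2;I)\to0$.

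\subsection*{Removing the randomization}
Condition on the unordered pairs in the reserve and on all other observations. This fixes $p_n$, $\ell$ and the conditional law of $p_n^*$, while the $\ell$ bits remain independent and fair. The conditional distribution functions of $\tilde p_n$ and $p_n^*$ therefore differ by at most $2^{-\ell}$. We have
\[
E2^{-\ell}=\{1-\tfrac12P(W_1\ne W_2)\}^{\lfloor n_0/2\rfloor},
\]
and H\"older's inequality gives
\[
2\tr\Gamma=E|W_1-W_2|^2\le4K^{2/m}P(W_1\ne W_2)^{1-2/m}.
\]
In each of (a), (b) and (c), $\tr\Gamma$ is bounded away from zero. So $E2^{-\ell}\le e^{-cn_0}$, and all three properties carry over to $\tilde p_n$. \qed

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:eba}}\label{app:lower}

\subsection*{A family of null distributions}
Write $\mu=\mu_P$ and $\Gamma=\Gamma_P$. Matrices of the form $uu'$ span the symmetric matrices. Hence there is a vector $u$ such that $v'Uv>0$, where $v\in\R^p$ has first-moment coordinates $0$ and second-moment coordinates $uu'$. There is also a bounded function $\zeta$ of $X$, with values in $\R^p$, such that $E_P\zeta=0$ and $E_P[W\zeta']=I$. To obtain it, truncate $W$ at a level so high that its covariance matrix with $W$ is non-singular, then center and transform linearly.

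Fix $a\ge1$, to be chosen later, and put $M=a\sqrt n$. Let $G$ put mass $1/2$ on each of the points $X=\pm\sqrt Mu$. Then $E_GW=Mv$, and $|W|\le CM$ under $G$. Define
\[
Q_t=(1-tM\zeta'v)P+t\nu,\qquad\nu=G-P+(\zeta'\mu)P.
\]
The signed measure $\nu$ has total mass zero, and its total variation norm is bounded by a constant $C_\nu$ that does not depend on $a$ or $n$.

Let $0\le t\le c_0M^{-m}$. For large $n$, $Q_t$ is a probability measure with mean $E_{Q_t}W=\mu$. Moreover
\[
E_{Q_t}|W|^m\le E_P|W|^m+Cc_0+o(1),\qquad\Gamma_{Q_t}=\Gamma+O(M^{2-m}).
\]
If $c_0>0$ is small enough, then $Q_t\in\Pc(m,K)$ for all these $t$ and all large $n$.

Let $\phi_n\in[0,1]$ be the conditional probability, given the sample, that the p-value under study is at most $\alpha$. Define polynomials in $\tau$ by
\[
\beta_n(\tau)=\int\phi_n\,dQ_{\tau/(an)}^{\otimes n},\qquad\beta_n^0(\tau)=\int\phi_n\,d\{(1-\tau n^{-1/2}\zeta'v)P\}^{\otimes n}.
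\]
Then $\beta_n(\tau)$ is a rejection probability under a member of $\Pc(m,K)$ whenever
\[
0\le\tau\le\tau_n:=c_0a^{1-m}n^{1-m/2},
\]
and $\tau_n\to0$. Put $b=E_P(\zeta'v)^2$. For complex $|\tau|\le1$, the Cauchy-Schwarz inequality shows that $(1-\tau n^{-1/2}\zeta'v)P$ has total variation norm at most $(1+b/n)^{1/2}$. Expanding the product measure gives
\begin{equation}\label{eq:disc}
|\beta_n^0(\tau)|\le e^{b/2},\qquad|\beta_n(\tau)-\beta_n^0(\tau)|\le e^{b/2}(e^{C_\nu/a}-1),\qquad|\tau|\le1.
\end{equation}
By Cauchy's estimates, each derivative of $\beta_n$ is bounded on $|\tau|\le1/2$, uniformly in $n$.

For real $\tau$, the distributions defining $\beta_n^0(\tau)$ form a local sequence at $P$, with mean $\mu-\tau n^{-1/2}v$. In both theorems the test is asymptotically equivalent, along this sequence, to rejecting when $T_n>c_\alpha$ for a constant $c_\alpha>0$. For Theorem \ref{thm:lower} this follows from oracle-equivalence, and for Theorem \ref{thm:eba} from consistency of $\hat\lambda$. Hence
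\[
\beta_n^0(\tau)\to\beta(\tau):=P\big\{(\Gamma^{1/2}Z-\tau v)'U(\Gamma^{1/2}Z-\tau v)>c_\alpha\big\}.
\]
By eq.~\eqref{eq:disc} and Vitali's theorem, the derivatives at zero converge as well. The function $\beta$ is even, so $\beta'(0)=0$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
After a rotation, $\beta(\tau)=P\{\sum_j\lambda_j(Z_j-\tau h_j)^2>c_\alpha\}$, where $\lambda_j\ge0$ and $\sum_j\lambda_jh_j^2=v'Uv>0$. Let $\phi=\ind\{\sum_j\lambda_jZ_j^2>c_\alpha\}$. Differentiating the normal density, and using that $\phi$ is even in each coordinate, we get
\[
\beta''(0)=\sum_jh_j^2\Cov(\phi,Z_j^2).
\]
The function $E(\phi\mid Z_j^2)$ is non-decreasing, and it is non-constant when $\lambda_j>0$. Thus $\beta''(0)>0$.

By eq.~\eqref{eq:disc} and Cauchy's estimate, $\beta_n''(0)$ is within $2e^{b/2}(e^{C_\nu/a}-1)$ of $(\beta_n^0)''(0)$. Fix $a$ so large that $\beta_n''(0)\ge\beta''(0)/2$ for all large $n$. Then
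\[
\beta_n(\tau_n)-2\beta_n(\tau_n/2)+\beta_n(0)=\tfrac14\beta_n''(0)\tau_n^2+O(\tau_n^3)\ge c\,n^{2-m}
\]
for some $c>0$ and all large $n$. The left side is at most $4\sup_{Q\in\Pc(m,K)}|Q(\tilde p_n\le\alpha)-\alpha|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eba}]
Let $d_1$ be the size of the block containing the largest eigenvalue, and fix $0<\alpha<P(\chi^2_{d_1}>d_1)$. If $\beta(0)\ne\alpha$, then $D_n(\hat p_n,P)$ is bounded away from zero for large $n$, and we are done. So suppose that $\beta(0)=\alpha$. Since $\phi_n$ is symmetric in the observations,
\[
\beta_n'(0)=(\beta_n^0)'(0)+\frac1a\int\phi_n\,d(\nu\otimes P^{\otimes(n-1)}).
\]
The first term tends to zero. In the integral, the part $-P$ of $\nu$ contributes $-\alpha+o(1)$. The part $(\zeta'\mu)P$ contributes $n^{-1}E_P[\phi_n\sum_i\zeta(X_i)'\mu]=O(n^{-1/2})$.

It remains to consider one observation from $G$ together with $n-1$ from $P$. Then $\sqrt n(s-\mu)$ converges in law to $\Gamma^{1/2}Z+av$, and the sample covariance matrix of the $W_i$ converges in probability to $\Gamma+a^2vv'$. The rejection probability therefore has a limit $\kappa(a)$. As $a\to\infty$, the limiting test statistic divided by $a^2$ tends to $v'Uv$. The limiting eigenvalues divided by $a^2$ tend to $(v'Uv,0,\ldots,0)$. So the limiting p-value tends to $P(\chi^2_{d_1}>d_1)>\alpha$, and $\kappa(a)\to0$.

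Fix $a$ with $\kappa(a)<\alpha$. Then $\beta_n'(0)\to(\kappa(a)-\alpha)/a\ne0$, and for some $c>0$ and all large $n$,
\[
2\sup_{Q\in\Pc(m,K)}D_n(\hat p_n,Q)\ge|\beta_n(\tau_n)-\beta_n(0)|\ge c\,n^{1-m/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.40567(2027)]{loot2026}
\emph{Leave-one-out testing by betting} (2027). Preprint, arXiv:2612.40567.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.

\bibitem[von Bahr and Esseen(1965)]{vbe1965}
von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

\bibitem[Barbour(1990)]{barbour1990}
Barbour, A. D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84, 297--322.

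\bibitem[Beran(1988)]{beran1988}
Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.

\bibitem[Bollen and Stine(1992)]{bs1992}
Bollen, K. A. and Stine, R. A. (1992). Bootstrapping goodness-of-fit measures in structural equation models. \emph{Sociol. Methods Res.} 21, 205--229.

\bibitem[Browne(1984)]{browne1984}
Browne, M. W. (1984). Asymptotically distribution-free methods for the analysis of covariance structures. \emph{Br. J. Math. Stat. Psychol.} 37, 62--83.

\bibitem[Chandra and Ghosh(1979)]{cg1979}
Chandra, T. K. and Ghosh, J. K. (1979). Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} 41, 22--47.

\bibitem[DiCiccio et~al.(1991)]{dhr1991}
DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.

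\bibitem[Foldnes and Gr{\o}nneberg(2018)]{fg2018}
Foldnes, N. and Gr{\o}nneberg, S. (2018). Approximating test statistics using eigenvalue block averaging. \emph{Struct. Equ. Modeling} 25, 101--114.

\bibitem[Foldnes et~al.(2025)]{fmg2025}
Foldnes, N., Moss, J. and Gr{\o}nneberg, S. (2025). Improved goodness of fit procedures for structural equation models. \emph{Struct. Equ. Modeling} 32, 1--13.

\bibitem[G\"otze(1991)]{gotze1991}
G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 724--739.

\bibitem[G\"otze and Zaitsev(2014)]{gz2014}
G\"otze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.} 42, 354--397.

\bibitem[Gr{\o}nneberg and Foldnes(2016)]{gf2016}
Gr{\o}nneberg, S. and Foldnes, N. (2016). New testing procedures for structural equation modeling. arXiv:1610.02207.

\bibitem[Hall and Martin(1988)]{hm1988}
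Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.

\bibitem[Hoeffding(1977)]{hoeffding1977}
Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5, 278--291.

\bibitem[Koltchinskii and Li(2023)]{kl2023}
Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

\bibitem[Kuchibhotla et~al.(2024)]{kbw2024}
Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86, 586--622.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mr2026}
Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

\bibitem[McCormack(2025)]{mccormack2025}
McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

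\bibitem[Nagaev(1979)]{nagaev1979}
Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7, 745--789.

\bibitem[von Neumann(1951)]{vn1951}
von Neumann, J. (1951). Various techniques used in connection with random digits. \emph{Nat. Bur. Standards Appl. Math. Ser.} 12, 36--38.

\bibitem[Ramdas and Martinez-Taboada(2026)]{rm2026}
Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

\bibitem[Romano and Wolf(2000)]{rw2000}
Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

\bibitem[Satorra(1989)]{satorra1989}
Satorra, A. (1989). Alternative test criteria in covariance structure analysis: a unified approach. \emph{Psychometrika} 54, 131--151.

\bibitem[Satorra and Bentler(1994)]{sb1994}
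Satorra, A. and Bentler, P. M. (1994). Corrections to test statistics and standard errors in covariance structure analysis. In A. von Eye and C. C. Clogg (eds.), \emph{Latent Variables Analysis}, 399--419. Sage.

\bibitem[Shapiro(1983)]{shapiro1983}
Shapiro, A. (1983). Asymptotic distribution theory in the analysis of covariance structures. \emph{South African Statist. J.} 17, 33--81.

\end{thebibliography}

\end{document}
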